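# Tight Bounds on the Effective Width of Trained Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training merges the neurons of a wide 2-layer ReLU network into finitely many directions. The best known general bounds on their number count activation patterns, and reach $2^n-1$ for $n$ training points in high dimension. We prove that for almost every choice of $n$ inputs in $\mathbb R^d$, every stationary point of margin maximization, or of training with weight decay, has at most $(1+n/\kappa^2)^{O(\kappa)}$ directions, where $\kappa=\min\{d,\sqrt n\}$. In particular, it has $2^{O(\sqrt n)}$ directions in every dimension. We also show that global minimizers attain this bound, up to the constant in the exponent, on an open set of datasets.

## 1 Introduction

Gradient methods often produce networks that are much smaller than their architecture. Many neurons vanish or become parallel, and the number of remaining directions, called the *effective width*, is bounded independently of the actual width (Maennel et al., 2018). This number is well understood for univariate inputs and for several structured datasets. For general multivariate data, its order of magnitude has remained unknown.

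The strongest general bound that we know of is due to Liang et al. (2026). For the networks selected by noisy SGD with weight decay, on $n$ inputs in general position in $\mathbb R^d$, it equals
$$2\sum_{i=0}^{d}\binom{n-1}{i}-1,$$
which is $2^n-1$ when $d\ge n-1$. On the other hand, *some* optimal network always has at most $n+1$ neurons. By analogy with the Lasso, one might expect that for generic data *every* optimal network is that small. This leaves a gap between $n$ and $2^n$.

We show that neither end is correct. The answer in high dimension is $2^{\Theta(\sqrt n)}$.

Our starting point is an idea that Smorodinsky et al. (2024) used for a different purpose, namely reconstructing univariate training data. At a stationary point, all neurons are built from one common vector of multipliers, so neurons with the same activation pattern coincide. Distinct neurons therefore place constraints on the training set. They used these constraints to locate training points. We instead observe that too many distinct neurons would force algebraic relations among the inputs, which generic inputs do not satisfy.

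We first list our results and review earlier work. Section 2 fixes the setting, Section 3 gives the upper bounds, and Section 4 gives the lower bounds. The longer proofs appear in the appendices.

### Our contributions

Let $\kappa=\min\{d,\sqrt n\}$.

- For almost all inputs, every stationary network has effective width at most $(1+n/\kappa^2)^{O(\kappa)}$ (Theorem 3.4). This holds simultaneously for all labels, losses, regularization strengths and widths. It includes neurons whose kinks pass through training points.
- For all $d\ge2$ and $n\ge45$, there is an open set of datasets on which a global minimizer has effective width $(1+n/\kappa^2)^{\Omega(\kappa)}$ (Theorem 4.1). This holds both for margin maximization and for regression with weight decay.
- For neurons whose kinks avoid the training points, we obtain an exact answer. If $n=1+t(t+1)/2$ and $d\ge n-1$, their largest possible number on generic data is $2^t$ (Theorems 3.3 and 4.2).
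- General position does not suffice for these upper bounds: affinely independent inputs can give effective width $2^{n-1}$ (Proposition 4.3). Thus no argument that uses only the realizable activation patterns can prove them.

### Related Work

**Collapse of the width.** Finiteness of the set of learned directions was established in different settings by Maennel et al. (2018), de Dios and Bruna (2020) and Liang et al. (2026). Univariate networks were studied by Safran et al. (2022), Shevchenko et al. (2022), Boursier and Flammarion (2023) and Drabik et al. (2026). Collapse to two directions is known for orthogonally separable data (Phuong and Lampert, 2021). We impose no geometric condition on the data.

**Sparse optimal solutions.** Carathéodory's theorem gives an optimal network with at most $n+1$ neurons (Rosset et al., 2007). Wang et al. (2022) and Mishkin and Pilanci (2023) describe the full optimal set through a convex program indexed by activation patterns. For a Lasso problem with a generic design matrix, the solution is unique and has at most $n$ nonzero entries (Tibshirani, 2013). That theorem does not apply here, since the features of a network remain algebraically dependent even when its inputs are generic.

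**Techniques.** Multivariate versions of the merging argument appear in Wang et al. (2022) and Liang et al. (2026). The use of algebraically independent coordinates to control a Jacobian is familiar from rigidity theory (Connelly, 2005). Our warm-up uses standard monomials and a known type of rank inequality for subsets of the cube (Anstee et al., 2002; Keevash and Sudakov, 2005). Lemma A.1 uses the triangular form of the polynomial method, as in Rónyai et al. (2001).

## 2 Preliminaries and notation

The training inputs are $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. We write $D=d+1$, $\tilde x=(x,1)\in\mathbb R^D$ and $[z]_+=\max\{z,0\}$. A network of width $k$ is
$$\Phi(\theta;x)=\sum_{j=1}^k v_j[w_j\cdot\tilde x]_+,$$
where the last coordinate of $w_j\in\mathbb R^D$ is the bias. Its *effective width* is the number of distinct directions $w_j/\|w_j\|$ among neurons with $v_jw_j\ne0$. A direction $u$ is *regular* if $u\cdot\tilde x_i\neq0$ for all $i$.

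We consider margin maximization with labels $y_i\in\{\pm1\}$,
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_i\Phi(\theta;x_i)\ge1\ \text{ for all } i,\tag{1}$$
and training with continuously differentiable losses $\ell_i$ and weight decay $\gamma>0$,
$$\min_\theta\ \sum_{i=1}^n\ell_i(\Phi(\theta;x_i))+\tfrac\gamma2\|\theta\|^2.\tag{2}$$
Once its loss is small enough, unregularized gradient flow on the logistic or exponential loss converges in direction to a KKT point of (1) (Lyu and Li, 2020; Ji and Telgarsky, 2020). Our upper bounds need only the following condition.

**Assumption 2.1 (Stationarity).** There is $c\in\mathbb R^n$ such that every neuron satisfies
$$v_j=\sum_i c_i[w_j\cdot\tilde x_i]_+,\qquad w_j=v_j\sum_i c_is_{ij}\tilde x_i,\tag{3}$$
where $s_{ij}\in[0,1]$ is a subgradient of $[\cdot]_+$ at $w_j\cdot\tilde x_i$.

A KKT point of (1) with multipliers $\lambda_i$ satisfies this with $c_i=\lambda_iy_i$. A Clarke stationary point of (2) satisfies it with $c_i=-\ell_i'(\Phi(\theta;x_i))/\gamma$.

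Let $\mathcal C(c)$ be the set of unit vectors $u$ for which there is $s\in[0,1]^n$ with
$$u=\sum_i c_is_i\tilde x_i,\qquad s_i=1\text{ if }u\cdot\tilde x_i>0,\qquad s_i=0\text{ if }u\cdot\tilde x_i<0.\tag{4}$$
Equation (3) gives $\|w_j\|^2=v_j^2$. Hence every nonzero neuron has its direction in
$$\mathcal C=\mathcal C(c)\cup\mathcal C(-c),$$
and it suffices to bound $|\mathcal C|$. For each $u\in\mathcal C$ we fix one corresponding vector $s(u)$, and we put $a_i(u)=u\cdot\tilde x_i$. As functions on $\mathcal C$,
$$a_i\,s_i\,(1-s_i)=0.\tag{5}$$

The *defect* $q$ of $X$ is $nd$ minus the largest number of entries of $X$ that are algebraically independent over $\mathbb Q$. We call $X$ *generic* if $q=0$. Almost every $X$ is generic, since there are countably many rational polynomials.

In the upper bounds we discard the points with $c_i=0$. This leaves $\mathcal C$ unchanged and increases neither $n$ nor $q$.

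## 3 Upper bounds for generic inputs

We begin with two consequences of stationarity. The first is the merging argument, in the form that we need.

**Lemma 3.1.** Let $Q\subseteq\mathcal C(c)$. If for every $i$ one of the functions $a_i,s_i,1-s_i$ vanishes on all of $Q$, then $|Q|\le1$. In particular, $\mathcal C$ is finite.

*Proof.* For $u,u'\in Q$, equation (4) gives
$$\|u-u'\|^2=\sum_i c_i\big(s_i(u)-s_i(u')\big)\big(a_i(u)-a_i(u')\big)=0.$$
Finiteness follows by applying this to each sign pattern of $(a_1,\dots,a_n)$, for both $c$ and $-c$. ∎

The second treats the neurons as constraints on the data. Every direction imposes the equation $\|u\|=1$, but only the $n$ multipliers can adapt when generic inputs move.

**Lemma 3.2.** The matrices $u\,s(u)^\top$, for $u\in\mathcal C$, span a space of dimension at most $n+q$.

*Proof.* Let $\mathbb F\subset\mathbb R$ be the field generated by the entries of $X$, of $c$, and of all $u$ and $s(u)$. Let $T$ be a set of $nd-q$ algebraically independent entries of $X$, and extend it to a transcendence basis of $\mathbb F$. In characteristic zero, derivations extend to algebraic extensions (Lang, 2002, Chapter VIII, §5). Thus for each $\tau\in T$ there is a $\mathbb Q$-linear map $\delta_\tau:\mathbb F\to\mathbb F$ that obeys the product rule, sends $\tau$ to $1$, and sends the rest of $T$ to $0$. We apply these maps entrywise.

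Let $Z$ have columns $z_i=c_i\tilde x_i$, so that $u=\pm Zs(u)$. Applying $\delta=\delta_\tau$ to $u\cdot u=1$ gives
$$0=\sum_i(\delta s_i)\,u\cdot z_i+\sum_i s_i\,u\cdot\delta z_i.$$
For each $i$, either $u\cdot z_i=0$, or $s_i\in\{0,1\}$ and so $\delta s_i=0$. The first sum therefore vanishes, and $u\,s(u)^\top$ is orthogonal to $\delta_\tau Z$.

Next, $\delta z_i=c_i(\delta x_i,0)+(\delta c_i)\tilde x_i$, and its last coordinate is $\delta c_i$. Since $c_i\ne0$, one fixed real-linear map recovers $\delta X$ from $\delta Z$. The arrays $\delta_\tau X$ are linearly independent, as their entries indexed by $T$ show. Hence so are the matrices $\delta_\tau Z$. Their orthogonal complement has dimension $nD-|T|=n+q$. ∎

### 3.1 Warming up: regular neurons in high dimension

The following special case shows where the square root comes from.

**Theorem 3.3.** Suppose that $X$ is generic, $d\ge n-1$, and $n\le1+t(t+1)/2$ for an integer $t\ge0$. Under Assumption 2.1, the network has at most $2^t$ regular directions.

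*Proof.* Let $A\subseteq\{0,1\}^n$ consist of the vectors $s(u)$ of the regular directions. These vectors are distinct, because $s(u)$ determines $u=\pm Zs(u)$ up to sign, and $u$ and $-u$ have complementary patterns.

The matrix $Z$ is injective. By Lemma 3.2, the functions $s_is_j$ on $A$ therefore span a space of dimension at most $n$. This space contains $s_i=s_i^2$ and $1=\|Zs\|^2$.

Order the monomials $\prod_{i\in I}s_i$ by degree and then lexicographically. Call $I$ *standard* if its monomial is not a linear combination of earlier ones on $A$. There are exactly $|A|$ standard sets, and at most $n$ of them have size at most two. Every subset of a standard set is standard, since a relation for the subset could be multiplied by the remaining variables. The standard sets are therefore cliques in a graph whose number of vertices plus edges is at most $t(t+1)/2$.

We show by induction on $t$ that such a graph has at most $2^t$ cliques, including the empty one. The case $t=0$ is immediate. If some vertex has degree at least $t-1$, delete it. At least half of the cliques survive, and the induction hypothesis applies.

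Otherwise, divide each nonempty clique equally among its vertices. A vertex of degree $g-1$ receives at most
$$\sum_j\frac1{j+1}\binom{g-1}{j}=\frac{2^g-1}{g},$$
and it accounts for $(g+1)/2$ of the count of vertices plus edges. The ratio $(2^g-1)/\binom{g+1}2$ is nondecreasing in $g$, and $g\le t$. Summing over the vertices gives at most $2^t-1$ nonempty cliques. ∎

### 3.2 The general case

Two difficulties arise in general. When $d<n-1$, Lemma 3.2 no longer controls the products $s_is_j$. Also, a neuron may have its kink on many training points, and its subgradients there can be fractional. Our main theorem handles both.

**Theorem 3.4.** There is an absolute constant $C$ with the following property. Let $X$ have defect $q$, and put $N=n+q$ and $\kappa=\min\{d,\sqrt N\}$. Then for every $c\in\mathbb R^n$,
$$|\mathcal C|\le\left(1+\frac N{\kappa^2}\right)^{C\kappa}.$$
In particular, if $X$ is generic, every network satisfying Assumption 2.1 has effective width at most $(1+n/\kappa^2)^{C\kappa}\le2^{O(\sqrt n)}$.

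The idea of the proof is as follows. Suppose that the directions span a space of dimension about $\rho$. By Lemma 3.2, we can choose $O(N/\rho)$ of the functions $s_i$ so that all the others are low-degree rational functions of these and of $u$, outside a few sets of smaller rank. The chosen training points admit only $(2+N/\rho^2)^{O(\rho)}$ activation patterns. Within a typical pattern, $O(\rho)$ variables remain. Lemma 3.1 then lets us isolate neurons using low-degree polynomials in these variables, so the pattern contains $2^{O(\rho)}$ neurons. A recursion on $\rho$ deals with the exceptional sets, and a generic projection deals with ranks above $\sqrt N$. The full proof is in Appendix A.

### 3.3 Consequences of Theorem 3.4

**Corollary 3.5 (Random inputs).** Suppose that the inputs have a joint density, or are independent with densities on a sphere. Then almost surely, for all labels, every KKT point of (1) and every Clarke stationary point of (2) has effective width $2^{O(\sqrt n)}$.

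*Proof.* In the first case $q=0$ almost surely. In the second, the first $d-1$ coordinates of the inputs have a joint density, so $q\le n$ almost surely. ∎

The next corollary concerns infinite width. For the squared loss, its objective is, up to normalization, the zero-temperature ReLU version of the free energy in Liang et al. (2026).

**Corollary 3.6 (Mean-field networks).** Let $\pi$ minimize
$$\sum_i\ell_i\Big(\int v[w\cdot\tilde x_i]_+\,d\pi\Big)+\frac\gamma2\int(v^2+\|w\|^2)\,d\pi$$
over probability measures with finite second moment. Then the number of directions of nonzero neurons in the support of $\pi$ obeys the bound of Theorem 3.4.

*Proof.* Put $c_i=-\ell_i'/\gamma$, evaluated at the output of $\pi$ on $x_i$, and let
$$\psi(v,w)=\tfrac12(v^2+\|w\|^2)-v\sum_ic_i[w\cdot\tilde x_i]_+.$$
Differentiating the objective from $\pi$ toward a point mass shows that $\psi\ge\int\psi\,d\pi$ everywhere. Hence every point of the support minimizes $\psi$. The Clarke first-order condition at such a point gives (3). ∎

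**Remark 3.7.** The set of inputs for which the generic bound fails for some $c$ is semialgebraic and has measure zero. It is therefore contained in the zero set of a single nonzero polynomial. So the bound also holds for all rational inputs outside one hypersurface.

## 4 Lower bounds on open sets of datasets

A nonempty open set of datasets contains generic ones, and has positive probability under any everywhere positive density. The next theorem therefore shows that Theorem 3.4 is tight for generic data, up to the constant $C$.

**Theorem 4.1.** Let $d\ge2$, $n\ge45$ and $\kappa=\min\{d,\sqrt n\}$. There is an integer $k\ge(1+n/\kappa^2)^{\kappa/30}$ such that the following hold:

- For suitable fixed labels, there is a nonempty open set of inputs on which (1) has a global minimizer with $k$ neurons, whose directions are distinct and regular.
- For every $\gamma>0$, there is a nonempty open set of pairs $(X,y)\in\mathbb R^{nd}\times\mathbb R^n$ on which (2), with $\ell_i(z)=\frac12(z-y_i)^2$, has such a minimizer.

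These networks are optimal among networks of all widths. If $n\ge5D^2$, one can take $k\ge(n/D^2)^{\lfloor D/3\rfloor}$.

For example, generic data in dimension five can already give effective width $\Omega(n^2)$. In high dimension, we match Theorem 3.3 exactly.

**Theorem 4.2.** If $t\ge2$, $n=1+t(t+1)/2$ and $d\ge n-1$, then both conclusions of Theorem 4.1 hold with $k=2^t$.

For comparison, special inputs in general position behave very differently.

**Proposition 4.3.** If $n\ge2$ and $d\ge n-1$, there are affinely independent inputs for which (1) has a global minimizer of effective width $2^{n-1}$.

The constructions begin with a rectangular box whose $2^t$ vertices lie on the unit sphere. Each vertex serves as a neuron, and each edge vector as a weighted training point. This gives Proposition 4.3, but perturbing the inputs destroys the right angles. We therefore replace each edge vector by a small cluster of training points. The multipliers within a cluster can move its weighted sum and restore the right angles. Only about $t^2/2$ equations have to be restored, so about $t^2/2$ points suffice. In low dimension we replace the edges by polygonal arcs. The proofs are in Appendix B.

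These wide solutions are also stable under training.

**Corollary 4.4.** For each regression dataset in Theorem 4.1, gradient flow on (2) at width $k$ converges to a network of effective width $k$ from a nonempty open set of initializations.

*Proof.* All neurons of the minimizer are regular, so the objective is a polynomial near it. A local minimum of an analytic function is a Lyapunov stable equilibrium of its gradient flow, and trajectories that remain in a compact neighborhood converge, by Łojasiewicz's theorem (see Absil and Kurdyka, 2006). Every network close enough to the minimizer has $k$ distinct directions. ∎

## 5 Summary and discussion

We determined the largest effective width of a stationary 2-layer ReLU network on generic data, up to a constant in the exponent. For $d\le\sqrt n$ it is $(1+n/d^2)^{\Theta(d)}$. For larger $d$ it stays at $2^{\Theta(\sqrt n)}$, although the number of activation patterns continues to grow to $2^n$. The restriction comes from the $n$ multipliers that all neurons must share.

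**Limitations and future work.** We did not optimize the constant in Theorem 3.4, and counting patterns gives a smaller upper bound when $d$ is small. In particular, the exact polynomial degree in fixed dimension remains open. The open sets in Section 4 may have very small probability, so we do not determine the typical effective width for Gaussian data and random initialization. Finally, our results concern exact stationary points of shallow networks with a single output.

## References

- P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 2006.
- R. Anstee, L. Rónyai and A. Sali. Shattering news. *Graphs and Combinatorics*, 2002.
- E. Boursier and N. Flammarion. Penalising the biases in norm regularisation enforces sparsity. *NeurIPS*, 2023.
- R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 2005.
- J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
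- K. Drabik, B. Lewis, A. Puch, E. Boursier, P. Hofman, M. Englert and R. Lazić. Minimal-norm univariate two-layer ReLU classification: exact solutions and global optimality with skip connections. arXiv:2609.28438, 2026.
- Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- P. Keevash and B. Sudakov. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. *SIAM Journal on Discrete Mathematics*, 2005.
- S. Lang. *Algebra*, revised third edition. Springer, 2002.
- S. Liang, T. Jacobs and G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
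- A. Mishkin and M. Pilanci. Optimal sets and solution paths of ReLU networks. *ICML*, 2023.
- M. Phuong and C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.
- L. Rónyai, L. Babai and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 2001.
- S. Rosset, G. Swirszcz, N. Srebro and J. Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*, 2007.
- I. Safran, G. Vardi and J. D. Lee. On the effective number of linear regions in shallow univariate ReLU networks: convergence guarantees and implicit bias. *NeurIPS*, 2022.
- A. Shevchenko, V. Kungurtsev and M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. *JMLR*, 2022.
- G. Smorodinsky, G. Vardi and I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632, 2024.
- R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 2013.
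- Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. *ICLR*, 2022.

## Appendix A. Proofs for Section 3.2

### Notation

By symmetry it suffices to bound $P=\mathcal C(c)$, which we assume is nonempty. For spaces of functions $A$ and $B$, let $A\cdot B$ be the span of their pointwise products.

Let $U$ be the space of linear functions of $u$, restricted to $P$, and let $V=\operatorname{span}\{1,s_1,\dots,s_n\}$. By (4),
$$a_i\in U\subseteq\operatorname{span}\{s_1,\dots,s_n\}\subseteq V.$$
Row rank equals column rank, so Lemma 3.2 gives $\dim(U\cdot\operatorname{span}\{s_i\})\le n+q$. Since $\dim U\le n$, we obtain
$$\dim(U\cdot V)\le R:=2N.\tag{6}$$

The *rank* of $Q\subseteq P$ is $\dim\operatorname{span}Q=\dim U|_Q$. Let $M(r)$ be the largest size of a subset of $P$ of rank at most $r$. Then $1\le M(1)\le2$.

**Lemma A.1.** Let $Q\subseteq P$, and let $W$ be a space of functions on $Q$ that contains the constants. Suppose that for every $i$ with $a_i|_Q\not\equiv0$, each of $a_i,s_i,1-s_i$ has the same zeros in $Q$ as some element of $W\cdot W$. Then $|Q|\le121^{\dim W}$.

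*Proof.* Assume $Q\neq\emptyset$, and put $w=\dim W$ and $\tau=\lfloor\log_{3/2}|Q|\rfloor$.

Let $Q'\subseteq Q$ have at least two points. By Lemma 3.1 there is an $i$ for which none of $a_i,s_i,1-s_i$ vanishes identically on $Q'$. By (5), one of them vanishes on at least a third of $Q'$. Thus some $g\in W\cdot W$ is nonzero on a nonempty subset of $Q'$ of size at most $\frac23|Q'|$, and zero on the rest of $Q'$.

Repeat this on the nonzero set. After at most $\tau$ steps a single point remains. The product of the chosen functions is a polynomial of degree at most $2\tau$ in elements of $W$, and it is nonzero at exactly one point of $Q'$. If $Q'$ is a singleton, the constant $1$ has this property.

Starting from $Q$, we repeatedly isolate a point in this way and remove it. This produces $|Q|$ functions with a triangular, nonsingular evaluation matrix. Since $1\in W$, they all lie in the span of the monomials of degree $2\tau$ in a basis of $W$. Using $\sum_j\binom{j+w-1}{j}x^j=(1-x)^{-w}$ at $x=10/11$, we get
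$$|Q|\le\binom{2\tau+w-1}{2\tau}\le11^w(1.21)^\tau\le11^w|Q|^{1/2}.\qquad∎$$

**Lemma A.2.** Let $Q\subseteq P$, let $U'$ be a subspace of $U|_Q$, let $L\subseteq V$ be finite, and let $\rho\ge1$ be an integer. There is $J\subseteq L$ with $|J|\le R/\rho$ such that, with $V_J=\operatorname{span}(\{1\}\cup J)|_Q$, every space
$$F_\ell=\{f\in U':f\ell\in U'\cdot V_J\},\qquad\ell\in L,$$
has codimension at most $\rho$ in $U'$.

Moreover, let $E_\ell\subseteq Q$ be the set of common zeros of $F_\ell$. On $Q\setminus E_\ell$, each of $\ell$ and $1-\ell$ has the same zeros as some element of $U'\cdot V_J$.

*Proof.* The codimension of $F_\ell$ equals the increase in $\dim(U'\cdot V_J)$ caused by adding $\ell$ to $J$. Start with $J=\emptyset$, and keep adding elements for which this increase exceeds $\rho$. By (6), the process stops within $R/\rho$ steps.

A real vector space is not a finite union of proper subspaces, so some $f\in F_\ell$ has no zero in $Q\setminus E_\ell$. The functions $f\ell$ and $f-f\ell$ prove the last claim. ∎

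**Lemma A.3.** For every integer $\rho\ge1$, with $K=K_\rho=1+R/\rho^2$,
$$M(2\rho)\le2K^{2\rho}\left(nM(\rho)+(3K)^{2\rho}\,121^{4\rho+1}\right).$$

*Proof.* Start with a nonempty set $Q_0\subseteq P$ of rank at most $2\rho$. Whenever some $a_i$ vanishes on more than a $1/K$ fraction of the current set, but not on all of it, pass to its zero set. Each step lowers the rank, so we end with a set $Q$ of size at least $K^{-2\rho}|Q_0|$. Let $I=\{i:a_i|_Q\not\equiv0\}$. For $i\in I$, the function $a_i$ vanishes on at most a $1/K$ fraction of $Q$.

Apply Lemma A.2 with $U'=U|_Q$ and $L=\{s_i:i\in I\}$. We regard $J$ as a subset of $I$, and note that $|J|\le K\rho$. Each $E_\ell$ has rank at most $\rho$, since $U|_{E_\ell}$ is a quotient of $U'/F_\ell$. The union $E$ of these sets therefore has at most $nM(\rho)$ points.

For a uniformly random point of $Q$, the expected number of $j\in J$ with $a_j=0$ is at most $|J|/K\le\rho$. Thus at least half of the points of $Q$ have at most $2\rho$ such indices. Remove $E$ from these points, and partition the rest by the sign vector $(\operatorname{sign}a_j)_{j\in J}\in\{-1,0,1\}^J$.

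The maximum number $f(m,r)$ of sign vectors of $m$ linear forms on an $r$-dimensional space satisfies $f(m,r)\le f(m-1,r)+2f(m-1,r-1)$, with $f(0,r)=f(m,0)=1$. Hence the number of classes is at most
$$\sum_{i\le2\rho}2^i\binom{|J|}{i}\le K^{2\rho}(1+2/K)^{|J|}\le(3K)^{2\rho}.$$

On each class, all but at most $2\rho$ of the functions $s_j$, $j\in J$, are constant. The restriction $W$ of $U'+V_J$ to the class thus has dimension at most $4\rho+1$. It contains every $a_i$, and Lemma A.2 supplies the required elements of $W\cdot W$ for $s_i$ and $1-s_i$, $i\in I$. By Lemma A.1, the class has at most $121^{4\rho+1}$ points. Consequently,
$$\tfrac12|Q|\le nM(\rho)+(3K)^{2\rho}\,121^{4\rho+1}.\qquad∎$$

**Lemma A.4.** For every integer $\rho\ge1$, we have $|P|\le2nM(\rho)+121^{\rho+2+R/\rho}$.

*Proof.* We may assume that $P$ has rank greater than $\rho$. Choose a subspace $U'\subseteq U$ of dimension $\rho+1$ whose restriction to every subset of rank greater than $\rho$ is injective. A generic subspace works, since it only has to meet finitely many subspaces of codimension at least $\rho+1$ trivially.

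Apply Lemma A.2 with $Q=P$ and $L=\{a_i,s_i:1\le i\le n\}$. Each $F_\ell$ is nonzero, so each $E_\ell$ has rank at most $\rho$. Their union has at most $2nM(\rho)$ points. On its complement, Lemma A.1 applies with $W=U'+V_J$, whose dimension is at most $\rho+2+R/\rho$. ∎

*Proof of Theorem 3.4.* Below, $C_1,C_2,C_3$ are absolute constants. Since $n\le R\le\rho^2K_\rho$ and $M(\rho)\ge1$, Lemma A.3 implies
$$\log M(2\rho)\le\log M(\rho)+C_1\rho\log(2K_\rho).$$
Let $r$ be the power of two in $[2\kappa,4\kappa)$. We sum over $\rho=r/2^j$ and use $K_{r/2^j}\le4^jK_r$. This gives
$$\log M(r)\le\log2+C_1r\sum_{j\ge1}2^{-j}\log(2\cdot4^jK_r)\le C_2r\log(2K_r).$$
Both $2$ and $K_r$ are at most $1+N/\kappa^2$, so $M(r)\le(1+N/\kappa^2)^{C_3\kappa}$.

If $\kappa=d$, then $r\ge D$ and $|P|=M(r)$. If $\kappa=\sqrt N$, then Lemma A.4 with $\rho=r$ gives
$$|P|\le2N\cdot2^{C_3\sqrt N}+121^{5\sqrt N+2}=2^{O(\sqrt N)}.$$
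The same bounds hold for $\mathcal C(-c)$. The last assertion of the theorem follows from $\log(1+x^2)\le x$ for $x\ge0$. ∎

## Appendix B. Proofs for Section 4

We treat both problems together. For $\gamma>0$, "the problem" means (2) with the squared loss. For $\gamma=0$, it means (1) with all labels equal to $1$. Remark B.5 explains how to include negative labels.

For $s\in\{0,1\}^n$, write $u_s=\sum_ic_is_i\tilde x_i$.

**Lemma B.1.** Suppose that all $c_i>0$, and that $\max_s\|u_s\|=1$, with set of maximizers $\mathcal S$.

1. For $s\in\mathcal S$, the product $u_s\cdot\tilde x_i$ is positive if $s_i=1$ and negative if $s_i=0$. In particular, these directions are distinct and regular.
2. Given masses $\mu_s>0$, let $\theta$ have neurons $v_s=\sqrt{\mu_s}$, $w_s=\sqrt{\mu_s}\,u_s$ for $s\in\mathcal S$. If $\Phi(\theta;x_i)+\gamma c_i=y_i$ for all $i$, then $\theta$ solves the problem among networks of all widths.

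*Proof.* Flipping $s_i$ cannot increase the norm. Expanding the square gives $(2s_i-1)\,u_s\cdot\tilde x_i\ge c_i\|\tilde x_i\|^2/2$, which proves the first claim.

For every $w$, the sum $\sum_ic_i[w\cdot\tilde x_i]_+$ equals $w\cdot u_s$ for some $s$, so it lies in $[0,\|w\|]$. Hence every network $\theta'$ satisfies
$$\sum_ic_i\Phi(\theta';x_i)\le\sum_j|v'_j|\,\|w'_j\|\le\tfrac12\|\theta'\|^2,\tag{7}$$
with equality at $\theta$.

If $\gamma=0$, every feasible $\theta'$ therefore has $\frac12\|\theta'\|^2\ge\sum_ic_i=\frac12\|\theta\|^2$. If $\gamma>0$, convexity gives
$$\ell_i(\Phi(\theta';x_i))\ge\ell_i(\Phi(\theta;x_i))-\gamma c_i\big(\Phi(\theta';x_i)-\Phi(\theta;x_i)\big).$$
Summing over $i$ and using (7) proves optimality. ∎

**Lemma B.2.** Suppose that $(X,y,c,\mu)$ satisfies all the hypotheses of Lemma B.1. Put $\phi_s=\frac12(\|u_s\|^2-1)$, viewed as a function of $(c,X)$. Let $g=T\phi$ be a vector of fixed linear combinations of the $\phi_s$, $s\in\mathcal S$. Assume that:

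- (i) near the given $(c,X)$, the equation $g=0$ implies $\phi_s=0$ for all $s\in\mathcal S$;
- (ii) the Jacobian $G=\partial g/\partial c$ has full row rank at the given point;
- (iii) either $\gamma>0$, or the linear map $c\mapsto(u_s)_{s\in\mathcal S}$ is injective.

Then for every nearby $(X,y)$ there are $c$ and $\mu$, depending continuously on it, that satisfy those hypotheses with the same $\mathcal S$.

*Proof.* Consider the following equations in the unknowns $(c,\eta)$:
$$\sum_{s\in\mathcal S}(\mu+T^\top\eta)_s\nabla_c\phi_s+\gamma c=y,\qquad g=0.$$
By Lemma B.1, $\partial\phi_s/\partial c_i=s_i\,u_s\cdot\tilde x_i=[u_s\cdot\tilde x_i]_+$. So the equations hold at the given point with $\eta=0$. Their Jacobian in $(c,\eta)$ is
$$\begin{pmatrix}A&G^\top\\G&0\end{pmatrix},\qquad A=\gamma I+\sum_{s\in\mathcal S}\mu_s\nabla_c^2\phi_s.$$
By (iii), $A$ is positive definite, and by (ii) the Jacobian is then invertible. The implicit function theorem gives a continuous solution for nearby $(X,y)$.

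By (i), $\|u_s\|=1$ still holds for all $s\in\mathcal S$. The strict inequalities $\|u_s\|<1$ for $s\notin\mathcal S$, $c>0$ and $\mu+T^\top\eta>0$ persist. With the new masses $\mu+T^\top\eta$, the first equation reads $\Phi(\theta;x_i)+\gamma c_i=y_i$. ∎

### Block systems

A *block system* consists of nonzero vectors $z_0$ and $z_{f,a}$ in $\mathbb R^D$, called blocks, where $1\le f\le t$ and $1\le a\le m_f$. An index $p\in\prod_f\{0,\dots,m_f\}$ *uses* the block $z_0$ and the blocks $z_{f,a}$ with $a\le p_f$. Let $u_p$ be the sum of the blocks that $p$ uses. We require four properties.

**(P1)** The spaces $E_f=\operatorname{span}\{z_{f,1},\dots,z_{f,m_f}\}$ are mutually orthogonal. With $d_f=\dim E_f$, the *basis blocks* $z_{f,1},\dots,z_{f,d_f}$ form a basis of $E_f$. Either $m_f=d_f$ for all $f$, or $\sum_fd_f=D$.

We order the blocks as follows: first $z_0$, then the basis blocks lexicographically, and then the remaining blocks lexicographically.

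**(P2)** Every subset of the blocks has a sum of norm at most $1$. Equality holds exactly for the subsets used by the indices $p$.

**(P3)** There are masses $\mu_p>0$ and a vector $\mathbf e$ such that $W_B\cdot z_B=\mathbf e\cdot z_B$ for every block $B$, where
$$W_B=\sum_{p\text{ uses }B}\mu_pu_p.$$

**(P4)** Each block $B$ has a subspace $H_B$ with $z_B\in H_B\subseteq(W_B-\mathbf e)^\perp$. For $B=(f,a)$, the earlier basis blocks $z_{f',b}$ with $f'\ne f$ are linearly independent as linear functionals on $H_B$.

The flipping argument of Lemma B.1 shows that $u_p\cdot z_B>0$ whenever $p$ uses $B$. In particular, $\mathbf e\cdot z_B>0$.

**Lemma B.3.** Given a block system and any $n\ge n_0:=\sum_B\dim H_B$, both conclusions of Theorem 4.1 hold with $k=\prod_f(m_f+1)$.

*Proof.* Scale $\mathbf e$ and the masses by a common factor, and rotate, so that $\mathbf e$ is the last coordinate vector. We first take $n=n_0$.

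*The dataset.* For each block $B$, put $h=\dim H_B$. Choose $h$ affinely independent vectors $\omega_i\in H_B\cap z_B^\perp$ with sum zero. For small $\varepsilon>0$, define the cluster of $B$ by
$$\xi_i=z_B/h+\varepsilon\omega_i,\qquad c_i=\mathbf e\cdot\xi_i>0,\qquad\tilde x_i=\xi_i/c_i.$$
These $\tilde x_i$ have last coordinate $1$, form a basis of $H_B$, and satisfy $\sum_ic_i\tilde x_i=z_B$.

A subset consisting of whole clusters has the same sum as the corresponding set of blocks. Consider a subset that splits the cluster of some block $B$. At $\varepsilon=0$, its sum is an interior point of a segment parallel to $z_B$ that lies in the unit ball, by (P2) and convexity. Its norm is therefore less than $1$, and this persists for small $\varepsilon$.

Thus the maximizers $\mathcal S$ in Lemma B.1 correspond exactly to the indices $p$. For a point in the cluster of $B$,
$$\Phi(\theta;x_i)=W_B\cdot\tilde x_i=\mathbf e\cdot\tilde x_i=1.$$
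We take $y_i=1+\gamma c_i$.

*The equations.* Now regard each $z_B$ as the function $\sum_ic_i\tilde x_i$ of $(c,X)$, summed over its cluster. Assign to $z_0$ the equation $\|z_0\|^2=1$. Assign to $z_{f,a}$ the equations
$$\|z_0+z_{f,1}+\dots+z_{f,a}\|^2=1,\qquad z_{f,a}\cdot z_{f',b}=0,$$
where $z_{f',b}$ ranges over the earlier basis blocks with $f'\neq f$. Each norm equation has the form $\phi_p=0$. Each inner product is a mixed second difference of $\phi_p$ in the coordinates $p_f$ and $p_{f'}$. So the system has the form $T\phi=0$. We verify the conditions of Lemma B.2.

For (i), consider a nearby solution. Its basis blocks span mutually orthogonal spaces $E'_f$ of dimensions $d_f$. If there are other blocks, these spaces fill $\mathbb R^D$. Each remaining $z_{f,a}$ is orthogonal to every $E'_{f'}$ with $f'\ne f$, and so lies in $E'_f$. Writing $\zeta_f=\sum_{a\le p_f}z_{f,a}$, we obtain for every $p$
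$$\|u_p\|^2=\|z_0\|^2+\sum_f\big(\|z_0+\zeta_f\|^2-\|z_0\|^2\big)=1.$$

For (ii), the equations assigned to a block involve only that block and earlier ones, so the Jacobian is block triangular. The multipliers of the cluster of $B$ move $z_B$ freely in $H_B$. It therefore suffices to show that the gradients of its equations with respect to $z_B$ are independent as functionals on $H_B$. This is clear for $z_0$. For $B=(f,a)$, suppose that a linear combination of the gradients vanishes on $H_B$. Pairing it with $z_B$ shows that the coefficient of the norm equation is zero. The other coefficients then vanish by (P4).

For (iii), if all $u_p$ vanish, then all $z_B$ vanish by taking differences. Each cluster is linearly independent, so $c=0$.

Lemmas B.1 and B.2 now prove the claim for $n=n_0$.

*Additional points.* If $\gamma>0$, replace one point by $n-n_0+1$ copies and divide its multiplier among them. A subset that splits the copies has norm less than $1$, by the same convexity argument. Conditions (i) and (ii) are unaffected, and (iii) holds because $\gamma>0$. Again take $y_i=1+\gamma c_i$.

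If $\gamma=0$, add points with label $1$ in the region where $\Phi>1$. This region is nonempty, since all output weights are positive and some $u_p$ is not parallel to $\mathbf e$. The new constraints hold strictly on a neighborhood of the dataset, so the network remains optimal there. ∎

*Proof of Theorem 4.2.* Since $D\ge n\ge t+2$, we can choose orthonormal vectors $e_0,\dots,e_{t+1}$. Put $\beta=1/(4\sqrt t)$ and $m_f=1$, and define
$$z_0=\sqrt{1-t\beta^2}\,e_0-\beta\sum_{f=1}^te_f,\qquad z_{f,1}=2\beta e_f.$$
Subset sums containing $z_0$ have norm $1$, and the others have norm at most $1/2$. This gives (P1) and (P2).

Take all masses equal to $1$. The blocks are linearly independent, so some $\mathbf e'$ in their span satisfies (P3). Set $\mathbf e=\mathbf e'+e_{t+1}$, which also satisfies (P3). Let $H_0=\operatorname{span}\{z_0\}$ and
$$H_{f,1}=\big\{\xi+\big((W_{f,1}-\mathbf e')\cdot\xi\big)e_{t+1}:\ \xi\in\operatorname{span}\{e_1,\dots,e_f\}\big\}.$$
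These spaces satisfy (P4), and their dimensions sum to $1+t(t+1)/2=n$. Lemma B.3 gives $2^t$ neurons. ∎

*Proof of Proposition 4.3.* Use the same blocks and masses with $t=n-1$. They require only $n$ dimensions. Scale and rotate so that $\mathbf e'$ is the last coordinate vector, and set $c_B=\mathbf e'\cdot z_B$ and $\tilde x_B=z_B/c_B$. These vectors are linearly independent, so the inputs are affinely independent. By (P3), $\Phi(\theta;x_B)=1$ for every block. Lemma B.1 gives a global minimizer with $2^{n-1}$ directions. ∎

The remaining construction uses the following arcs.

**Lemma B.4.** Let $m\ge r\ge3$. There are unit vectors $u_0,\dots,u_m\in\mathbb R^r$, positive weights $\nu_0,\dots,\nu_m$ summing to $1$, and a positive multiple $\mathbf e$ of the third coordinate vector with the following properties. Put $z_0=u_0$ and $z_a=u_a-u_{a-1}$.

- (a) All subset sums of $z_0,\dots,z_m$ have norm at most $1$, with equality exactly for the subsets $\{0,\dots,p\}$.
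- (b) $\sum_{p\ge a}\nu_p\,u_p\cdot z_a=\mathbf e\cdot z_a$ for $0\le a\le m$.
- (c) The vectors $z_1,\dots,z_r$ are linearly independent.
- (d) Each $u_p$ has a positive first coordinate, and the first two coordinates of each $z_a$ have a positive sum.

*Proof.* Start with the planar vectors $u_p=(\cos\varphi_p,\sin\varphi_p,0,\dots,0)$, where $\varphi_p=p\pi/(4m)$. The angles of $z_0,\dots,z_m$ increase within $[0,3\pi/4)$, so (d) holds.

By the flipping argument, a subset whose sum $u$ has maximum norm equals $\{a:u\cdot z_a>0\}$. It is therefore an initial or a final segment. Nonempty initial segments have sums of norm $1$. A final segment that omits $0$ has a sum of norm at most $2\sin(\pi/8)<1$. This proves (a). Both (a) and (d) persist under small movements of the $u_p$ on the unit sphere.

The matrix $\Gamma_{ap}=\mathbf 1[p\ge a]\,u_p\cdot z_a$ is triangular with positive diagonal. Let $b=\Gamma\mathbf 1$ at the planar configuration. Give $u_p$ the third coordinate $\varepsilon\sum_{a\le p}b_a$, and shrink its planar part to keep its norm equal to $1$. Then $e_3\cdot z_a=\varepsilon b_a$. By continuity of $\Gamma$, the solution of $\Gamma\nu=(e_3\cdot z_a)_a$ satisfies $\nu/\varepsilon\to\mathbf 1$ as $\varepsilon\to0$.

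Fix a small $\varepsilon>0$ for which $\nu>0$. A further small perturbation on the sphere makes $u_0,\dots,u_r$ affinely independent and keeps the solution $\nu$ positive. This gives (c). Dividing both $\nu$ and $e_3$ by $\sum_p\nu_p$ gives (b). ∎

*Proof of Theorem 4.1.* Place $t$ arcs from Lemma B.4 in mutually orthogonal spaces $E_f\subseteq\mathbb R^D$, where $3\le d_f\le m_f$. We choose these parameters below so that (P1) holds. Marking the $f$-th arc by a superscript, define
$$z_0=\frac1{\sqrt t}\sum_fz_0^{(f)},\qquad z_{f,a}=\frac{z_a^{(f)}}{\sqrt t},\qquad\mathbf e=\frac1{\sqrt t}\sum_f\mathbf e^{(f)},\qquad\mu_p=\prod_f\nu^{(f)}_{p_f}.$$
Orthogonality and (a) give (P2). Orthogonality and (b) give (P3).

Let $E=\bigoplus_fE_f$. Take $H_0=\operatorname{span}\{z_0\}$, and $H_B=E\cap(W_B-\mathbf e)^\perp$ for $B=(f,a)$. A vector in $E$ that is orthogonal to $H_B$ is a multiple of $W_B-\mathbf e$. By (d), the vector $W_B-\mathbf e$ has a nonzero component in $E_f$. The basis blocks of the other arcs are independent and have no such component, so (P4) holds. Moreover, $n_0\le(\dim E)\sum_fm_f$.

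*Case 1: $n\ge5D^2$.* Take $t=\lfloor D/3\rfloor\ge D/5$, dimensions $d_f\in\{3,4,5\}$ summing to $D$, and $m_f=\lfloor n/D^2\rfloor\ge5$. Then $n_0\le n/3$, and Lemma B.3 gives $k\ge(n/D^2)^t$. Here $\kappa=d$ and $D\le3d/2$. Since $n/D^2\ge5$, we have $1+n/d^2\le(n/D^2)^2$. Hence $k\ge(1+n/\kappa^2)^{\kappa/10}$.

*Case 2: $n<5D^2$.* Take $t=\lfloor\sqrt{n/45}\rfloor\ge\sqrt n/14$ and $d_f=m_f=3$. Then $3t<D$ and $n_0\le9t^2\le n/5$. In this case $1+n/\kappa^2\le16$, so Lemma B.3 gives
$$k=4^t\ge16^{\sqrt n/28}\ge(1+n/\kappa^2)^{\kappa/30}.\qquad∎$$

**Remark B.5 (Both labels).** In the classification part of Theorem 4.1, any number of the $n-n_0$ additional points can be chosen to have label $-1$. In particular, the classes can be balanced.

By (d), there is a vector orthogonal to $\mathbf e$ that has negative inner product with every block, and hence with every cluster point. Place the negative points close together, far out in this direction. Their augmented inputs $\tilde x_j$ have positive inner products with each other, and negative inner products with all cluster points.

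Let $w$ be the minimum-norm vector with $w\cdot\tilde x_j\ge1$ on the negative points. Then $w=\sum_j\alpha_j\tilde x_j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=\|w\|^2$. Add the neuron $-[w\cdot\tilde x]_+$, which contributes $\|w\|$ to the objective when its two layers are balanced. It is inactive near the clusters, and the old neurons are inactive on the negative points. Place any additional positive points near the cluster of a block $(f,a)$, on the side where $\Phi>1$; this side exists because $W_B-\mathbf e$ is not parallel to $\mathbf e$. The resulting network is feasible.

In any feasible network, the positive neurons cost at least as much as our original network, by (7). The negative neurons cost at least $\|w\|$, by the argument for (7) with multipliers $\alpha_j/\|w\|$. So the enlarged network is optimal. All the sign conditions used here persist under small perturbations of the inputs.
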